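# Interactive proofs for quantum testing over a channel that cannot transmit a qubit

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier without quantum memory gains nothing by delegating a many-vs-one testing problem over a classical channel, but can save exponentially many copies over a noiseless quantum channel (Caro et al.). We ask what happens for the channels in between, and in particular whether a useful channel must be able to transmit qubits. We give two answers:

1. A channel lets the verifier match coherent multi-copy testers on *every* problem if and only if it can be used to distill Bell pairs.
2. An exponential advantage does *not* require this. We construct a fixed channel with positive partial transpose (PPT), hence with zero quantum capacity even under two-way classical communication, and an $n$-qubit state testing problem. Over this channel, the problem has an interactive proof in which the verifier uses $O(1)$ copies. Over a classical channel, the verifier needs $2^{\Omega(n)}$ copies.

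The second answer is our main result. It shows that bound entanglement can give an exponential advantage in testing quantum states, and that the PPT relaxation of single-copy measurements can be exponentially loose. It rests on a PPT channel that retains arbitrarily many times more information about an ensemble than any measurement can extract.

## 1 Introduction

Many properties of a quantum state can be tested from a few copies if these are measured jointly, but require exponentially many copies if they are measured one at a time [CCHL21]. A party that cannot store quantum states may therefore want to pass its copies to a server that can.

Caro, Eisert, Hinsche, Ioannou, Nietner and Sweke [CEH+24] studied this situation for an untrusted server. They showed that for many-vs-one problems, classical communication does not save a single copy. With noiseless quantum communication, on the other hand, the client can verifiably reproduce any multi-copy tester.

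These two results concern the extremes. Between them lie channels that can distribute entanglement, but only bound entanglement [HHH98]. No number of uses of such a channel transmits a single qubit faithfully, whatever classical communication is added. This leads to our question:

> *Can a verifier profit from an untrusted prover whom it can reach only through a channel that cannot transmit qubits?*

The available evidence suggests a negative answer. Bound entanglement gives no exponential advantage for Pauli channel learning [KJO26], and PPT measurements are no better than single-copy measurements for purity testing [AB26]. We show that the answer is nevertheless positive, with a constant-versus-exponential separation.

### 1.1 Framework

A *many-vs-one problem* consists of an $n$-qubit accept state and a set of reject states. Given copies of an unknown state that is one of these, the task is to output "accept" or "reject" accordingly.

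A verifier is *single-copy* if its memory is classical whenever it requests a copy. Between requests it may use any amount of quantum workspace.

**Definition 1 (Interactive proof over a channel).** Let $\mathcal N$ be a quantum channel. A single-copy verifier $V$ and a prover $P$ may exchange classical messages, and $V$ may send systems to $P$ through $\mathcal N$, any finite number of times. The prover has arbitrary finite quantum memory and its own copies of the state. The pair $(V,P)$ is an *interactive proof over $\mathcal N$* with error $\delta$ if the following hold for every instance.

- **Completeness:** With probability at least $1-\delta$, the interaction with $P$ ends with $V$ outputting the correct answer.
- **Soundness:** For every prover $P'$, the probability that $V$ outputs the wrong answer is less than $\delta$. The verifier is allowed to abort.

Unless stated otherwise, $\delta=1/3$.

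This is the definition of [CEH+24] with the channel made a parameter. We keep the return direction classical, because a prover who could send halves of Bell pairs would enable $V$ to teleport.

**Definition 2 (Classes of channels).** A channel $\mathcal N$ is

- *entanglement-breaking* if it measures its input and prepares a state depending on the outcome;
- *PPT* if $X\mapsto\mathcal N(X)^T$ is also a channel;
- *distillable* if finitely many uses of $\mathcal N$, together with local operations and classical communication (LOCC), can prepare a Bell pair to any desired accuracy.

Every state prepared by LOCC and uses of a PPT channel has positive partial transpose, and so has overlap at most $1/2$ with a Bell pair. Hence PPT channels are not distillable.

### 1.2 Motivating examples

**Example 1 (Erasure).** A channel that erases a qubit with probability $0.99$ is distillable, since the verifier can send halves of Bell pairs until one arrives. Heavy noise alone is therefore no obstacle to delegation.

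**Example 2 (Pauli spike detection).** The accept state is $I/2^n$. The reject states are $(I+\sigma)/2^n$, where $\sigma\neq I$ is a Pauli operator. Single-copy testers need $\Omega(2^n)$ copies [CCHL21]. A coherent tester achieves error $1/8$ with $m=2n+3$ copies by projecting onto the span of the supports of all $(I+\sigma)^{\otimes m}$. One may ask which channels preserve this advantage.

### 1.3 Overview of main results

#### 1.3.1 Limitations of undistillable channels

We first determine which channels are useful for all problems.

**Theorem 1 (Universal delegation is equivalent to distillability).**

1. If $\mathcal N$ is distillable, then every many-vs-one problem that a coherent tester solves from $m$ copies with error $1/8$ has an interactive proof over $\mathcal N$ in which $V$ uses $m$ copies.
2. If $\mathcal N$ is not distillable, then in every interactive proof over $\mathcal N$ for Pauli spike detection, $V$ uses at least $\frac23\sqrt{2^n+1}$ copies.

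The proof is short and adapts known arguments. It shows that an advantage over an undistillable channel cannot come from a generic delegation scheme.

#### 1.3.2 Power of undistillable channels

Our main result is that such an advantage exists.

**Theorem 2 (Exponential advantage over a PPT channel).** There are a PPT channel $\mathcal N$ of fixed finite dimension, constants $c>0$ and $n_0\in\mathbb N$, and, for every multiple $n$ of $n_0$, a many-vs-one problem with accept state $I/2^n$, such that the following hold.

1. For every $\delta\in(0,1/3]$ and all sufficiently large $n$, the problem has an interactive proof over $\mathcal N$ with error $\delta$ in which $V$ uses $O(\log(1/\delta))$ copies. The verifier runs in polynomial time and uses $\mathcal N$ only $O(n\log(1/\delta))$ times. The honest prover needs no copies of its own.
2. In every interactive proof for the problem over a classical channel, or over any entanglement-breaking channel, $V$ uses at least $\frac23\,2^{cn}$ copies.

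Table 1 shows that there are at least three distinct regimes of delegation.

| Channel from $V$ to $P$ | Pauli spike detection | Problem of Theorem 2 |
|---|---|---|
| Entanglement-breaking | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |
| The PPT channel of Theorem 2 | $2^{\Omega(n)}$ | $O(1)$ |
| Distillable | $O(n)$ | $O(1)$ |

**Table 1: Number of copies used by the verifier.**

Theorem 2 also limits a lower-bound method. One often bounds single-copy testers by relaxing them to tests $\{E,I-E\}$ for which both effects stay positive under transposition of any subset of the copies [Har23, AB26]. These tests are called PPT-BOTH.

**Corollary 1 (The PPT relaxation can be exponentially loose).** The problem of Theorem 2 is solved with error $2^{-\Omega(n)}$ by a PPT-BOTH test on $O(1)$ copies. Adaptive single-copy testers need $2^{\Omega(n)}$ copies.

Most of our work goes into the following statement about one use of a channel. We write $\tau$ for the normalized trace.

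**Theorem 3 (A PPT channel that outperforms every measurement).** For every $K>0$ there are qubit registers $A,B$, a PPT channel $\mathcal N$ from $A$ to $B$, and traceless Hermitian operators $O_q$ on $A$ and $L_q$ on $B$, all of norm at most $1$, with the following properties. The index $q$ ranges over $[Q]$, where $Q$ is a power of two. We have
$$
\mathcal N\!\left(\frac{I\pm O_q}{d_A}\right)=\frac{I\pm L_q}{d_B},
$$
and the quantities
$$
\theta=\mathbb E_q\,\tau(L_q^2),\qquad \beta=\max_{\|\psi\|=1}\mathbb E_q\,\langle\psi|O_q|\psi\rangle^2
$$
satisfy $\theta\ge K\beta>0$.

To interpret this, consider the uniform ensemble of the states $(I\pm O_q)/d_A$. Since relative entropy is at most the $\chi^2$-divergence, no measurement extracts more than $\beta$ nats from it. Its Holevo information *after* the channel is at least $\theta/2$ nats, because the average of $(1\pm u)\ln(1\pm u)$ over the two signs is at least $u^2/2$.

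### 1.4 Related work

From [CEH+24] we take the framework, the idea of proving lower bounds by giving the honest prover the accept state, and the use of indistinguishable test and computation rounds.

The closest work on undistillable resources is by Kang, Jeon and Oh [KJO26]. They use the reduction criterion to rule out exponential advantages for Pauli channel learning and conjugate-state learning, and ask how far such limitations extend. Theorem 1(2) transfers their combination of that criterion with a hybrid argument to interactive proofs. Theorem 2 shows that the limitation does not extend to all state testing problems. Akresh and Beckey [AB26], improving on Harrow [Har23], show that the PPT-BOTH relaxation is tight for purity testing and bipartite product testing. Corollary 1 shows that this too depends on the problem.

PPT entanglement is known to be useful for key distribution [HHHO05], steering [MGHG14] and Bell nonlocality [VB14]. It was recently shown to survive compositions of PPT channels [OAI26, CF26]. We use none of these constructions. We know of no earlier undistillable channel that gives a superpolynomial saving in copies of an unknown state.

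Our hard instances are a form of quantum data locking [DHL+04]. Guha et al. [GHK+14] studied locking over noisy channels, in terms of the gap between output Holevo information and accessible information, and showed that entanglement-breaking channels cannot lock. The step from Theorem 3 to Theorem 2 is a soft-covering argument in the tradition of [Wyn75].

Several ingredients of Theorem 3 have precedents:

- Random perturbations of the identity stay PPT and are hard to detect locally [Aub12, AL15].
- Tensor products of PPT states were used in [BS10] to move far from the separable states.
- Free-probability norm bounds were used to control all outputs of a channel in [Col18].
- Products of two factors that behave oppositely under partial transposition appear in [VW02, HLLM18].

The new step is to place a fresh Gaussian operator inside a spectral subspace on which a locally hidden PPT operator is exponentially large.

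### 1.5 Directions for future work

**Small and explicit channels:** Our channel is obtained from a random-matrix limit. Its dimension is an enormous constant, and we have no useful bounds on the constants in Theorem 2. Is there a low-dimensional example?

**Efficient provers:** Our honest prover measures a constant number of channel outputs, but we do not know how to implement its measurement efficiently.

**Which channels help at all?** We do not know whether every channel that is not entanglement-breaking gives an exponential advantage for some problem.

### 1.6 Structure of this work

Section 2 collects preliminaries, and Section 3 proves Theorem 1. Section 4.1 proves Theorem 3. Section 4.2 constructs the testing problem, and Section 4.3 gives the protocol and proves Theorem 2 and Corollary 1.

## 2 Setting and preliminaries

### 2.1 Notation

A *register* is a finite collection of qubits. We write $\tau_B=\operatorname{tr}_B/d_B$ for the normalized partial trace, $\|\cdot\|$ for the operator norm, and $\log$ for the base-two logarithm. For an operator on $A\otimes B$, the superscript $\Gamma$ denotes transposition of $B$. Identity factors are often omitted.

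Call an operator $W$ on $A\otimes B$ *normalized PPT* if
$$
W\ge0,\qquad W^\Gamma\ge0,\qquad \tau_A W=I,\qquad\tau_BW=I .
$$
Such an operator defines a map
$$
\mathcal N_W(X)=\frac1{d_B}\operatorname{tr}_A[(X\otimes I)W]. \tag{1}
$$
This map preserves the trace and sends $I/d_A$ to $I/d_B$. Its Choi matrix is $(W^\Gamma)^T/d_B$, and the Choi matrix of $X\mapsto\mathcal N_W(X)^T$ is $W^T/d_B$. Both are positive, so $\mathcal N_W$ is a PPT channel.

For Hermitian $\Delta$ on $A\otimes B$, let $h(\Delta)$ be the largest value of $|\langle\phi|\Delta|\phi\rangle|$ over unit product vectors $\phi$. We use two facts.

**(H1)** Adding systems to either side, on which $\Delta$ acts as the identity, does not increase $h$. Indeed, a product vector reduces to a mixture of product vectors.

**(H2)** If $A'\subseteq A$ has dimension at most $s$, then the compression of $\Delta$ to $A'\otimes B$ has norm at most $2s\,h(\Delta)$. Indeed, $\|\operatorname{tr}_A(X\Delta)\|\le h(\Delta)\|X\|_1$ for Hermitian $X$ on $A$. Splitting $|\alpha'\rangle\langle\alpha|$ into Hermitian and anti-Hermitian parts shows that each block $\langle\alpha|\Delta|\alpha'\rangle$ has norm at most $2h(\Delta)$. The compression is a matrix of at most $s\times s$ such blocks.

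### 2.2 Nearly free matrices

We need one result from random matrix theory.

**Fact 1 (Haagerup and Thorbjørnsen [HT05]).** Let $X_1,\dots,X_J$ be independent $D\times D$ GUE matrices with $\mathbb E\,\tau(X_j^2)=1$, and let $s_1,\dots,s_J$ be free standard semicircular operators. For fixed Hermitian matrices $C_1,\dots,C_J$, almost surely
$$
\limsup_{D\to\infty}\Big\|\sum_j C_j\otimes X_j\Big\|\le\Big\|\sum_jC_j\otimes s_j\Big\| .
$$

**Lemma 1.** For all $J,s\ge1$ there are Hermitian operators $G_1,\dots,G_J$ on some register such that $\tau(G_j)=0$, $\tau(G_iG_j)=\delta_{ij}$, and
$$
\Big\|\sum_jC_j\otimes G_j\Big\|\le3\,\Big\|\sum_jC_j^2\Big\|^{1/2} \tag{2}
$$
for all Hermitian matrices $C_1,\dots,C_J$ of a common size at most $s$.

**Proof:** By padding with zeros, it suffices to treat size exactly $s$. On the full Fock space, $s_j=l_j+l_j^\dagger$ with $l_i^\dagger l_j=\delta_{ij}I$. Hence the right-hand side in Fact 1 is at most $2\|\sum_jC_j^2\|^{1/2}$.

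The expression $\|\sum_jC_j^2\|^{1/2}$ is a norm on the finite-dimensional real space of tuples $(C_j)$. Fix a finite $\frac1{10}$-net of its unit sphere. By Fact 1 and the law of large numbers, for a large enough power of two $D$ there is a realization such that $\tau(X_j^2)\ge0.9$ for all $j$, and $\|\sum_jC_j\otimes X_j\|\le2.1$ on the net. The bound on the whole sphere is then $2.1/0.9=7/3$.

Set $G_j=\tau(X_j^2)^{-1/2}X_j\otimes\sigma_z^{(j)}$, where $\sigma_z^{(j)}$ acts on the $j$-th of $J$ additional qubits. These operators are traceless and orthonormal. The operator in (2) is a direct sum of operators $\sum_j\pm\tau(X_j^2)^{-1/2}C_j\otimes X_j$. So (2) holds with the constant $(7/3)/\sqrt{0.9}<3$. $\square$

## 3 Limitations of undistillable channels

Both of our lower bounds follow from one hybrid argument. Call a channel $\Lambda$ *implementable over $\mathcal N$* if it can be realized by LOCC and uses of $\mathcal N$, with its input on the verifier's side and its whole output on the prover's side.

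**Lemma 2.** Consider an interactive proof over $\mathcal N$ for a problem with accept state $\rho_{\rm acc}$, in which $V$ uses at most $m$ copies. Then there are channels $\Lambda_1,\dots,\Lambda_m$, implementable over $\mathcal N$, such that every reject state $\rho$ satisfies
$$
\sum_{t=1}^m\|\Lambda_t(\rho-\rho_{\rm acc})\|_1\ge\frac23 .
$$

**Proof:** We may assume that $V$ always requests exactly $m$ copies. Give the honest prover copies of $\rho_{\rm acc}$, which it can prepare itself. Let $p_t$ be the probability that $V$ outputs "accept" when its first $t$ copies are $\rho_{\rm acc}$ and the others are $\rho$. Completeness gives $p_m\ge2/3$, and soundness gives $p_0\le1/3$.

Define $\Lambda_t$ as follows. Run the protocol with $\rho_{\rm acc}$ as each of the first $t-1$ copies, and with the input of $\Lambda_t$ as the $t$-th copy. Stop just before the next request, or at the end if $t=m$. The verifier's memory is now classical, and we send it to the prover.

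This channel is implementable over $\mathcal N$ and does not depend on $\rho$. The probabilities $p_{t-1}$ and $p_t$ arise by applying the same test to $\Lambda_t(\rho)$ and $\Lambda_t(\rho_{\rm acc})$. Hence $|p_t-p_{t-1}|\le\frac12\|\Lambda_t(\rho-\rho_{\rm acc})\|_1$. Summing over $t$ proves the claim. $\square$

**Proof of Theorem 1:** For the first part, [CEH+24, Observation 1] turns a coherent tester with $m$ copies and error $1/8$ into an interactive proof with noiseless quantum communication, a single-copy verifier, $m$ copies and error $1/4$.

Replace each transmitted qubit by distillation followed by teleportation. With sufficiently accurate distillation, the completeness error stays below $1/3$. Soundness is unaffected: a prover in the original protocol can simulate any attack on the new one by running the verifier's side of distillation and teleportation itself.

For the second part, let $d=2^n$ and let $\Lambda$ be implementable over $\mathcal N$. Put $X_\sigma=\Lambda(\sigma/d)$. Applying $\Lambda$ to half of a maximally entangled state prepares
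$$
\omega=\frac1d\sum_\sigma\sigma^T\otimes X_\sigma ,
$$
whose marginal on the prover's side is the state $\zeta=X_I$. Since $\mathcal N$ is not distillable, neither is $\omega$. Every undistillable state obeys the reduction criterion $\omega\le I\otimes\zeta$ [HH99]. Taking inverses on the support of $\zeta$, we obtain
$$
\frac1d\sum_\sigma\|\zeta^{-1/4}X_\sigma\zeta^{-1/4}\|_2^2=\operatorname{tr}\big[\omega\,\zeta^{-1/2}\omega\,\zeta^{-1/2}\big]\le\operatorname{tr}\omega=1 .
$$
Hölder's inequality gives $\|X_\sigma\|_1\le\|\zeta^{-1/4}X_\sigma\zeta^{-1/4}\|_2$, and the summand for $\sigma=I$ equals $1$. Therefore
$$
\mathbb E_{\sigma\ne I}\|X_\sigma\|_1\le\sqrt{\frac{d-1}{d^2-1}}=\frac1{\sqrt{d+1}} .
$$
Averaging Lemma 2 over the reject states gives $m/\sqrt{d+1}\ge2/3$. $\square$

## 4 Power of undistillable channels

### 4.1 A PPT channel that outperforms every measurement

We seek a normalized PPT operator of the form "background plus $tY$", where $\tau(Y^2)=1$ and $t$ is large. The blocks of $Y$ should behave like independent Gaussian matrices, so that no measurement can see many of them at once. If the background is the identity, positivity limits $t$ to a constant.

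We remove this limit in three steps. First, we construct a PPT background that is exponentially large on a subspace, but looks like the identity to vectors of low Schmidt rank. Second, we place a Gaussian operator inside that subspace. It is dominated by an exponentially small multiple of the background, while its partial transpose has moderate norm. Third, we tensor one such operator with the partial transpose of another. The product can then be given a large weight both before and after partial transposition.

#### 4.1.1 A hidden PPT background

**Lemma 3.** For all integers $k,s\ge1$ there are registers $A,B$, a normalized PPT operator $M$ on $A\otimes B$, a projector $\Pi$ and a number $\mu\ge2^{k/48}$ such that:

1. $\mu\Pi\le M$ and $\mu\,\tau(\Pi)\ge\frac1{96k}$.
2. For every subspace $A'\subseteq A$ of dimension at most $s$, the compression of $M$ to $A'\otimes B$ has norm at most $2$.

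**Proof:** We take $M=M_1\otimes\dots\otimes M_k$, with $M_i$ acting on $A_i\otimes B_i$.

Let $B_i$ have dimension $b_i$, to be chosen below, and let $\sigma_1,\dots,\sigma_J$ be its $J=b_i^2-1$ non-identity Pauli operators. Take $G_1,\dots,G_J$ from Lemma 1 for size $b_i$, and call their register $A_i$. Put
$$
H_i=\frac1{\sqrt J}\sum_jG_j\otimes\sigma_j,\qquad M_i=I+\frac13H_i .
$$
By (2), both $\|H_i\|$ and $\|H_i^\Gamma\|$ are at most $3$. Both partial traces of $H_i$ vanish, and $\tau(H_i^2)=1$. So $M_i$ is normalized PPT with $\|M_i\|\le2$, and $M$ is normalized PPT as well.

*Property 2.* A unit vector $\phi\in B_i$ satisfies $\sum_j\langle\phi|\sigma_j|\phi\rangle^2=b_i-1$. Applying (2) with scalar coefficients gives $h(H_i)\le3/\sqrt{b_i+1}$. Now write
$$
M-I=\sum_{i=1}^kM_1\otimes\dots\otimes M_{i-1}\otimes\tfrac13H_i\otimes I .
$$
Let $a_i$ be the dimension of $A_1\cdots A_{i-1}$. Any vector in $A_1\cdots A_i$ lies in $A_1\cdots A_{i-1}\otimes A'$ for some $A'\subseteq A_i$ of dimension at most $a_i$. By (H1) and (H2), the value of $h$ on the $i$-th summand is therefore at most
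$$
2^{i-1}\cdot\frac{2a_i}{\sqrt{b_i+1}} .
$$
The number $a_i$ depends only on earlier choices. We can thus choose $b_1,b_2,\dots$ in turn so that each of these bounds is at most $1/(2sk)$. Then $h(M-I)\le1/(2s)$, and (H2) gives property 2.

*Property 1.* For $|y|\le1$ we have $(1+y)\ln(1+y)\ge y+\frac38y^2$. Hence $\tau(M_i\ln M_i)\ge\frac38\cdot\frac19=\frac1{24}$, and so $\tau(M\log M)\ge k/24$.

Let $\lambda$ be the outcome of measuring the observable $M$ in the state $M/\operatorname{tr}M$. Then $\log\lambda\le k$ always, and $\mathbb E\log\lambda\ge k/24$. It follows that $\log\lambda\ge k/48$ with probability at least $1/48$.

The interval $[2^{k/48},2^k]$ is covered by $k$ intervals $[\mu,2\mu]$ with $\mu\ge2^{k/48}$. One of them has probability at least $1/(48k)$. Its spectral projector $\Pi$ satisfies $\mu\Pi\le M$ and $2\mu\,\tau(\Pi)\ge\tau(M\Pi)\ge1/(48k)$. $\square$

#### 4.1.2 A Gaussian operator inside the background

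**Lemma 4.** For all integers $k,s\ge1$ there are registers $A,B$, a normalized PPT operator $M$, and a Hermitian operator $Y$ on $A\otimes B$ with $\tau_AY=0$ and $\tau(Y^2)=1$, such that:

**(a)** $\pm Y\le30\sqrt k\,2^{-k/96}\,M$.

**(b)** $\|Y^\Gamma\|\le288k$.

**(c)** For every system $S$ of dimension at most $s$ and every Hermitian $L$ on $S\otimes B$,
$$
\|\tau_B(YL)\|\le\frac{408k}{d_B}\,\|\tau_B(L^2)\|^{1/2}.
$$
Here $\tau_B(YL)$ is an operator on $S\otimes A$.

**Proof:** Take $M,\Pi,\mu$ from Lemma 3, and call their registers $A_0$ and $B$. Let these have dimensions $a$ and $b$, and let $R=\operatorname{rank}\Pi$. Lemma 3 and the normalization of $M$ give
$$
\frac{ab}{R\mu}\le96k,\qquad\operatorname{tr}_B\Pi\le\frac b\mu I,\qquad\operatorname{tr}_{A_0}\Pi\le\frac a\mu I. \tag{3}
$$

Let $T_1,\dots,T_{R^2}$ be a basis of the Hermitian operators supported on the range of $\Pi$, with $\operatorname{tr}(T_iT_j)=\delta_{ij}$. Then $\sum_jT_j\operatorname{tr}(T_jX)=\Pi X\Pi$ for all $X$. In terms of matrix entries, this reads
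$$
\sum_j(T_j)_{xy}(T_j)_{zw}=\Pi_{xw}\Pi_{zy}.
$$
In particular, $\sum_jT_j^2=R\,\Pi$. Write $X^{uv}=\langle u|X|v\rangle$ for the blocks of an operator in an orthonormal basis of $B$. The same identity gives
$$
\sum_jT_j^{vu}\,T_j^{v'u'}=\Pi^{vu'}\operatorname{tr}\big(\Pi^{v'u}\big). \tag{4}
$$

Take $G_1,\dots,G_{R^2}$ from Lemma 1 for size $\max(ab,sa)$. Let $A$ consist of $A_0$ and their register, and extend $M$ and $\Pi$ by the identity. Define
$$
Y=\frac{\sqrt{ab}}R\sum_jT_j\otimes G_j .
$$
Since the $G_j$ are traceless and orthonormal, $\tau_AY=0$ and $\tau(Y^2)=1$.

*Proof of (a).* By (2), $\|Y\|\le3\sqrt{ab/R}$, which is at most $3\sqrt{96k\mu}$ by (3). As $Y$ is supported on the range of $\Pi$,
$$
\pm Y\le3\sqrt{96k\mu}\;\Pi\le3\sqrt{96k/\mu}\;M\le30\sqrt k\,2^{-k/96}M .
$$

*Proof of (b).* By (4), the $(u,u')$ block of $\sum_j(T_j^\Gamma)^2$ is
$$
\sum_{j,w}T_j^{wu}T_j^{u'w}=\sum_w\Pi^{ww}\operatorname{tr}\big(\Pi^{u'u}\big).
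$$
Thus $\sum_j(T_j^\Gamma)^2=\operatorname{tr}_B\Pi\otimes(\operatorname{tr}_{A_0}\Pi)^T$, which has norm at most $ab/\mu^2$. Now (2) and (3) give $\|Y^\Gamma\|\le3ab/(R\mu)\le288k$.

*Proof of (c).* We have
$$
\tau_B(YL)=\frac{\sqrt{ab}}R\sum_jC_j\otimes G_j,\qquad C_j=\frac1b\sum_{u,v}L^{uv}\otimes T_j^{vu}.
$$
The $C_j$ are Hermitian operators on $S\otimes A_0$, and they do not depend on the basis of $B$. Choose a basis in which $\operatorname{tr}_{A_0}\Pi$ is diagonal, with entries $\pi_u\in[0,a/\mu]$. Then (4) gives
$$
\sum_jC_j^2=\frac1{b^2}\sum_u\pi_u\sum_{v,w}L^{uv}L^{wu}\otimes\Pi^{vw}.
$$
For a unit vector $\psi\in S\otimes A_0$, put $\phi_u=L(\psi\otimes|u\rangle)$. The last display says that
$$
\langle\psi|\sum_jC_j^2|\psi\rangle=\frac1{b^2}\sum_u\pi_u\langle\phi_u|\Pi|\phi_u\rangle .
$$
The vector $\psi$ lies in $S\otimes A'$ for some $A'\subseteq A_0$ of dimension at most $s$. Since $L$ does not act on $A_0$, each $\phi_u$ lies in $S\otimes A'\otimes B$. The two properties in Lemma 3 therefore give
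$$
\langle\phi_u|\Pi|\phi_u\rangle\le\frac1\mu\langle\phi_u|M|\phi_u\rangle\le\frac2\mu\|\phi_u\|^2 .
$$
Moreover, $\sum_u\|\phi_u\|^2=\langle\psi|\operatorname{tr}_B(L^2)|\psi\rangle\le b\,\|\tau_B(L^2)\|$. Combining these bounds,
$$
\Big\|\sum_jC_j^2\Big\|\le\frac{2a}{b\mu^2}\|\tau_B(L^2)\| .
$$
By (2) and (3),
$$
\|\tau_B(YL)\|\le\frac{3\sqrt2}{b}\cdot\frac{ab}{R\mu}\,\|\tau_B(L^2)\|^{1/2}\le\frac{408k}b\,\|\tau_B(L^2)\|^{1/2}.\qquad\square
$$

#### 4.1.3 The channel

**Proof of Theorem 3:** Fix $k$. Apply Lemma 4 with $s=1$ to obtain $M_1,Y_1$ on $A_1\otimes B_1$. Apply it again with $s=d_{A_1}$ to obtain $M_2,Y_2$ on $A_2\otimes B_2$. Let $A=A_1A_2$ and $B=B_1B_2B_3$, where $B_3$ is one qubit. Define
$$
\varepsilon=30\sqrt k\,2^{-k/96},\qquad t=\frac1{576k\varepsilon},\qquad Y=Y_1\otimes Y_2^\Gamma,
$$
$$
W=\frac12\big(M_1\otimes I+I\otimes M_2^\Gamma\big)\otimes I+t\,Y\otimes\sigma_z .
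$$

*The operator $W$ is normalized PPT.* Both normalized partial traces of $W$ equal $I$, because $\tau_AY=0$ and $\operatorname{tr}\sigma_z=0$.

By (b), every eigenvalue $y$ of $Y_2^\Gamma\otimes\sigma_z$ satisfies $t|y|\le1/(2\varepsilon)$. By (a), $\frac12M_1+tyY_1\ge0$ for each such $y$. Together with $M_2^\Gamma\ge0$, this gives $W\ge0$. Next,
$$
W^\Gamma=\frac12\big(M_1^\Gamma\otimes I+I\otimes M_2\big)\otimes I+t\,Y_1^\Gamma\otimes Y_2\otimes\sigma_z ,
$$
and the same argument with the two factors exchanged gives $W^\Gamma\ge0$. We take $\mathcal N=\mathcal N_W$ as in (1).

*The observables.* Let $\sigma_q$ range over all $Q=(d_{B_1}d_{B_2})^2$ Pauli operators on $B_1B_2$, and expand
$$
Y=\sum_qO_q\otimes\sigma_q,\qquad O_q=\tau_{B_1B_2}(Y\sigma_q).
$$
The $O_q$ are Hermitian and traceless, and $\sum_q\tau(O_q^2)=\tau(Y^2)=1$. In particular, $\beta>0$. Put $L_q=\tau_A(O_qW)$, so that $\mathcal N(O_q/d_A)=L_q/d_B$.

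*Lower bound on $\theta$.* Only the last term of $W$ overlaps with $\sigma_z$ on $B_3$. Hence
$$
\tau\big(L_q(\sigma_q\otimes\sigma_z)\big)=t\,\tau(O_q^2).
$$
Two applications of the Cauchy–Schwarz inequality give
$$
\sum_q\tau(L_q^2)\ge t^2\sum_q\tau(O_q^2)^2\ge\frac{t^2}Q. \tag{5}
$$

*Upper bound on $\beta$.* Write $q=(u,v)$, so that $\sigma_q=\sigma_u\otimes\sigma_v$ and
$$
O_q=\tau_{B_1}(Y_1\sigma_u)\otimes\tau_{B_2}(Y_2\sigma_v^T).
$$
Let $(c_{uv})$ be a real unit vector, and set $C_v=\tau_{B_1}\big(Y_1\sum_uc_{uv}\sigma_u\big)$. By (c) for $Y_1$,
$$
\sum_v\|C_v\|^2\le\Big(\frac{408k}{d_{B_1}}\Big)^2 .
$$
The Hermitian operator $L=\sum_vC_v\otimes\sigma_v^T$ on $A_1\otimes B_2$ satisfies $\tau_{B_2}(L^2)=\sum_vC_v^2$ and $\tau_{B_2}(Y_2L)=\sum_qc_qO_q$. By (c) for $Y_2$, with $S=A_1$,
$$
\Big\|\sum_qc_qO_q\Big\|\le\frac{(408k)^2}{d_{B_1}d_{B_2}} .
$$
Choosing $c_q$ proportional to $\langle\psi|O_q|\psi\rangle$ shows that every unit vector $\psi$ satisfies
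$$
\sum_q\langle\psi|O_q|\psi\rangle^2\le\frac{(408k)^4}Q. \tag{6}
$$

*Conclusion.* By (5) and (6),
$$
\frac\theta\beta\ge\frac{t^2}{(408k)^4}=\Omega\!\left(\frac{2^{k/48}}{k^7}\right),
$$
which exceeds $K$ for large $k$. Finally, multiply all $O_q$ and $L_q$ by a common positive factor so that $\|O_q\|\le1$. This does not change $\theta/\beta$. Since $\mathcal N$ maps states to states, each $L_q$ is then traceless with $\|L_q\|\le1$. $\square$

### 4.2 The testing problem

From now on, fix the objects of Theorem 3 for $K=16$. They are constants, and $0<\beta\le\theta/16\le1/16$.

We encode a random word of a code in the signs of $\ell$ states $(I\pm O_q)/d_A$. The rate of the code lies between what a measurement can resolve and what the channel retains.

Identify $\{0,1\}^\ell$ with the field $\mathbb F$ of order $2^\ell$. Let $r=\lceil2\beta\ell\rceil$, and let $U\subseteq\mathbb F$ consist of the $2^r$ strings supported on the first $r$ bits. For $\mathbf q\in[Q]^\ell$ and $w\in\mathbb F$, put
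$$
D_{\mathbf q,w}=\bigotimes_{i=1}^\ell\big(I+(-1)^{w_i}O_{q_i}\big).
$$
Identify $\mathcal Z=[Q]^\ell\times\mathbb F\times\mathbb F$ with $\{0,1\}^{\kappa\ell}$, where $\kappa=\log Q+2$. For $z=(\mathbf q,f,g)\in\mathcal Z$, put
$$
D_z=2^{-r}\sum_{u\in U}D_{\mathbf q,\,fu+g}.
$$
For uniform $z$, the strings $fu+g$ with $u\in U$ are uniform, pairwise independent, and independent of $\mathbf q$.

**Problem 1 (Hidden code testing).** Let $n=n_0\ell$ with $n_0=\kappa+\log d_A$. The accept state is $I/2^n$. The reject states are
$$
\rho_x=2^{-n}\sum_{y\in\mathcal Z}|y\rangle\langle y|\otimes D_{x\oplus y},\qquad x\in\mathcal Z .
$$

We call the first register the *label*. XORing a string $x'$ into the label maps $\rho_x$ to $\rho_{x\oplus x'}$ and fixes the accept state.

**Lemma 5 (Measurements do not see the code).** Every entanglement-breaking channel $\Lambda$ satisfies
$$
\mathbb E_x\,\|\Lambda(\rho_x-I/2^n)\|_1\le(e/4)^{\beta\ell/2}.
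$$

**Proof:** By convexity, the bound defining $\beta$ also holds for mixed states. So every $X\ge0$ on $A$ satisfies
$$
\mathbb E_{q,\pm}\big(\operatorname{tr}X(I\pm O_q)\big)^2=(\operatorname{tr}X)^2+\mathbb E_q(\operatorname{tr}XO_q)^2\le(1+\beta)(\operatorname{tr}X)^2. \tag{7}
$$
Let $\xi$ be any state on $A^{\otimes\ell}$. Fix the first $\ell-1$ factors of $D_{\mathbf q,w}$, and call their tensor product $D$. The operator $X=\operatorname{tr}_{1,\dots,\ell-1}[\xi(D\otimes I)]$ is positive, so (7) applies to it. Induction on $\ell$ gives
$$
\mathbb E_{\mathbf q,w}(\operatorname{tr}\xi D_{\mathbf q,w})^2\le(1+\beta)^\ell .
$$
For fixed $\mathbf q$, the number $\operatorname{tr}\xi D_z$ is an average of $2^r$ pairwise independent random variables of mean $1$. Therefore
$$
\mathbb E_z(\operatorname{tr}\xi D_z-1)^2\le2^{-r}(1+\beta)^\ell\le(e/4)^{\beta\ell}.
$$
Now let $\xi$ be a state on all $n$ qubits. Then $2^n\operatorname{tr}\xi\rho_x=\sum_yp_y\operatorname{tr}\xi_yD_{x\oplus y}$, where the probabilities $p_y$ and the states $\xi_y$ do not depend on $x$. By convexity,
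$$
\mathbb E_x\big(2^n\operatorname{tr}\xi\rho_x-1\big)^2\le(e/4)^{\beta\ell}. \tag{8}
$$

The channel $\Lambda$ measures a POVM $\{F_o\}$ and prepares a state. With $\xi_o=F_o/\operatorname{tr}F_o$, we have
$$
\|\Lambda(\rho_x-I/2^n)\|_1\le\sum_o\tau(F_o)\,\big|2^n\operatorname{tr}\xi_o\rho_x-1\big| .
$$
Since $\sum_o\tau(F_o)=1$, the claim follows from (8) and Jensen's inequality. $\square$

Let $\mathcal N_\ell$ be the channel that measures the label in the computational basis, passes on the result, and applies $\mathcal N^{\otimes\ell}$ to the rest. It maps the accept state to the maximally mixed state. Define the constant
$$
m=\left\lceil\frac{\kappa+1}{2\beta}\right\rceil .
$$

**Lemma 6 (The channel preserves the code).** There is a projector $\Theta$ on $m$ outputs of $\mathcal N_\ell$ such that $\tau(\Theta)\le2^{-\ell}$ and, for every $x\in\mathcal Z$,
$$
\operatorname{tr}\big[\Theta\,\mathcal N_\ell(\rho_x)^{\otimes m}\big]\ge1-2m\,(4/e^2)^{\beta\ell}.
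$$

**Proof:** Define $D'_{\mathbf q,w}$ and $D'_z$ like $D_{\mathbf q,w}$ and $D_z$, with $L_q$ in place of $O_q$. These operators are positive and have normalized trace $1$. The state $\mathcal N_\ell(\rho_x)$ is proportional to $\sum_y|y\rangle\langle y|\otimes D'_{x\oplus y}$.

Let $\Pi_{\mathbf q,w}$ project onto the eigenspaces of $D'_{\mathbf q,w}$ with eigenvalue at least $4^r$. Then
$$
\tau(\Pi_{\mathbf q,w})\le4^{-r},\qquad\tau\big(D'_{\mathbf q,w}(I-\Pi_{\mathbf q,w})\big)\le2^r\,\tau\Big(\sqrt{D'_{\mathbf q,w}}\Big).
$$
For $|u|\le1$ we have $\frac12(\sqrt{1+u}+\sqrt{1-u})\le1-u^2/8$. Hence
$$
\mathbb E_{\mathbf q,w}\,\tau\Big(\sqrt{D'_{\mathbf q,w}}\Big)\le(1-\theta/8)^\ell\le e^{-2\beta\ell}.
$$

For $z=(\mathbf q,f,g)$, let $\Pi_z$ project onto the sum of the ranges of $\Pi_{\mathbf q,fu+g}$ over $u\in U$. Then $\tau(\Pi_z)\le2^{-r}$, and
$$
\mathbb E_z\,\tau\big(D'_z(I-\Pi_z)\big)\le2^re^{-2\beta\ell}\le2\,(4/e^2)^{\beta\ell}. \tag{9}
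$$
Put $\Theta_x=\sum_y|y\rangle\langle y|\otimes\Pi_{x\oplus y}$, so that $\tau(\Theta_x)\le2^{-r}$. For every $x$, the weight of $\mathcal N_\ell(\rho_x)$ outside $\Theta_x$ is exactly the left-hand side of (9).

Finally, let $\Theta$ project onto the sum of the ranges of all $\Theta_x^{\otimes m}$. Then $\tau(\Theta)\le2^{\kappa\ell-rm}\le2^{-\ell}$. The second claim follows from $\Theta\ge\Theta_x^{\otimes m}$ and a union bound over the $m$ copies. $\square$

### 4.3 The interactive proof

**Proof of Theorem 2:** We begin with the lower bound. If the communication channel is entanglement-breaking, then every channel implementable over it has a separable Choi state, and so is entanglement-breaking [HSR03]. Average Lemma 2 over $x$ and apply Lemma 5. This shows that $V$ uses at least
$$
\frac23(4/e)^{\beta\ell/2}=\frac23\,2^{cn},\qquad c=\frac{\beta\log(4/e)}{2n_0},
$$
copies.

For the upper bound, we hide the real data among states that the verifier prepares itself, following the purity testing protocol of [CEH+24].

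---

**Algorithm 1: Interactive proof for hidden code testing over $\mathcal N$**

1. Set $N=\lceil\log_{3/2}(2/\delta)\rceil$.
2. In each of $N$ rounds, $V$ privately draws a uniform $x'\in\mathcal Z$ and one of the following three round types, uniformly at random. It then produces $m$ states, one at a time.
   - *Accept test:* $V$ prepares $I/2^n$.
   - *Reject test:* $V$ prepares $\rho_{x'}$.
   - *Computation:* $V$ requests a copy of the unknown state and XORs $x'$ into its label.

   $V$ sends each state through $\mathcal N_\ell$ before producing the next. The honest prover measures $\{\Theta,I-\Theta\}$ on the $m$ outputs. It answers "reject" on outcome $\Theta$ and "accept" otherwise.
3. $V$ aborts if a test was answered wrongly, if there was no computation round, or if two computation rounds received different answers. Otherwise it outputs the answer given in the computation rounds.

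---

**Completeness:** By Lemma 6, the honest prover errs in any given round with probability $2^{-\Omega(n)}$. For large $n$, it therefore answers all rounds correctly with probability at least $1-\delta/2$. The probability that there is no computation round is $(2/3)^N\le\delta/2$. So $V$ outputs the correct answer with probability at least $1-\delta$.

**Soundness:** Suppose that the unknown state is $\rho_x$. Since $x\oplus x'$ is uniform, a computation round and a reject test both deliver the state $\mathbb E_{x'}\,\mathcal N_\ell(\rho_{x'})^{\otimes m}$, independently of all other rounds. Call rounds of these two types *critical*.

Condition on the set of critical rounds and on all of the prover's answers. Each critical round is then still a computation round with probability $1/2$, independently of the others. For $V$ to output "accept", the prover must have answered "accept" in every computation round and "reject" in every reject test. With $j$ critical rounds, this has probability at most $2^{-j}$.

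Each round is critical with probability $2/3$. The probability of a wrong output is therefore at most
$$
\Big(\frac13+\frac23\cdot\frac12\Big)^N=\Big(\frac23\Big)^N<\delta .
$$
If the unknown state is $I/2^n$, the same argument applies with accept tests in place of reject tests.

**Complexity analysis:** The verifier uses at most $Nm=O(\log(1/\delta))$ copies and holds one at a time. It uses $\mathcal N$ exactly $Nm\ell=O(n\log(1/\delta))$ times. To prepare $\rho_{x'}$, it samples $y\in\mathcal Z$ and $u\in U$, performs one multiplication and one addition in $\mathbb F$, and prepares $\ell$ states from the fixed finite list $(I\pm O_q)/d_A$. This takes polynomial time. The honest prover uses no copies of its own and sends $N$ bits. $\square$

**Proof of Corollary 1:** Consider the test with effect $E=(\mathcal N_\ell^\dagger)^{\otimes m}(\Theta)$, where $\dagger$ denotes the adjoint map. By Lemma 6, it solves Problem 1 with error $2^{-\Omega(n)}$.

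The channel $\mathcal N_\ell$ is PPT, so both $\mathcal N_\ell^\dagger$ and $X\mapsto\mathcal N_\ell^\dagger(X)^T$ are unital and completely positive. Transposing any subset of the copies in $E$ thus yields the image of $\Theta$ under a unital completely positive map. This image lies between $0$ and $I$, so the test is PPT-BOTH.

An adaptive single-copy tester is an interactive proof in which the prover is ignored. The lower bound therefore follows from Theorem 2(2). $\square$
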